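\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,round]{natbib}
\newtagform{square}{[}{]}
\usetagform{square}

\newcommand{\prox}[1]{\mathrm{prox}_{#1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Midpoint Proof of Convergence for the\\ Hamilton-Jacobi-based Proximal Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal operators are basic to nonsmooth optimization, but few have closed forms. HJ-Prox estimates them from function values through a weighted Gaussian average. Osher, Heaton, and Wu Fung proved that this estimate converges to the proximal as its smoothing parameter $\delta$ vanishes. We prove their theorem with one pointwise inequality and one affine change of variables, which moves each point halfway to the proximal. The proof takes no derivatives, does not split the domain of integration, and does not use polar coordinates. It assumes only weak convexity, and it gives the known optimal error order $\sqrt{n\delta}$ in dimension $n$.
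\end{abstract}

\noindent Many first-order algorithms evaluate a proximal operator at every iteration. When no formula is available, each evaluation is an optimization problem of its own. Osher, Heaton, and Wu Fung~\cite{ohf} proposed replacing it with a ratio of two Gaussian expectations, called HJ-Prox, which they derived from a viscous Hamilton-Jacobi (HJ) equation. Their main theorem says this ratio tends to the proximal as the viscosity tends to zero. The theorem has since been reproved and sharpened by Laplace's method, by integration by parts, and by comparing radial distributions.

We give a simpler proof. Moving a point halfway to the proximal lowers the proximal objective by at least a fixed multiple of the squared distance between them. The same move scales volume by $2^{-n}$, \emph{whatever the viscosity is}. Jensen's inequality turns these two facts into an error bound. Our contribution is this argument; the convergence and its rate were already known.

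\section*{Proximal Operators and HJ-Prox}

Fix $f\colon\bbR^n\to\bbR$, a point $x\in\bbR^n$, and a time $t>0$. Write
\begin{equation}
    \phi(y)\triangleq f(y)+\frac{1}{2t}\|y-x\|^2 .
    \label{eq: phi}
\end{equation}
The proximal and the Moreau envelope are, respectively,
\begin{equation}
    \prox{tf}(x)\triangleq\argmin_{y\in\bbR^n}\phi(y),
    \quad
    u(x,t)\triangleq\inf_{y\in\bbR^n}\phi(y).
\end{equation}
For $\delta>0$, the HJ-Prox estimate is
\begin{equation}
    \xi^\delta\triangleq
    \frac{\bbE_{y\sim\sN(x,\delta t)}\left[y\cdot\exp(-f(y)/\delta)\right]}
         {\bbE_{y\sim\sN(x,\delta t)}\left[\exp(-f(y)/\delta)\right]},
    \label{eq: hj-prox}
\end{equation}
where $\sN(x,\delta t)$ is the Gaussian law with mean $x$ and covariance $\delta tI$. Its density is proportional to $\exp(-\|y-x\|^2/(2\delta t))$. The normalizing constant cancels in \eqref{eq: hj-prox}, leaving
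\begin{equation}
    \xi^\delta=\frac{1}{Z_\delta}\int y\,e^{-\phi(y)/\delta}\dd y,
    \quad
    Z_\delta\triangleq\int e^{-\phi(y)/\delta}\dd y .
    \label{eq: mean}
\end{equation}
All integrals are over $\bbR^n$. Thus $\xi^\delta$ is the mean of the density $e^{-\phi/\delta}/Z_\delta$, and the proximal is its mode.

\section*{Midpoint Transformation}

The obstacle in \eqref{eq: mean} is the denominator $Z_\delta$, whose size depends on the shape of $\phi$ near its minimizer $\xi^\star$. We never estimate it. Substituting the midpoint $z=(y+\xi^\star)/2$, for which $\mathrm{d}y=2^n\dd z$, gives
\begin{equation}
    \int \exp\left(-\frac{1}{\delta}\,\phi\Big(\frac{y+\xi^\star}{2}\Big)\right)\dd y=2^nZ_\delta .
    \label{eq: substitution}
\end{equation}
When $\phi$ is strongly convex, this integrand is at least $e^{-\phi(y)/\delta}$ times $e^{c\|y-\xi^\star\|^2/\delta}$, with $c>0$ independent of $\delta$. So the second factor has average at most $2^n$ under the density $e^{-\phi/\delta}/Z_\delta$. This forces the mean toward $\xi^\star$ as $\delta\to0^+$.

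\section*{Convergence Analysis}

A single hypothesis on $f$ is needed.

\begin{definition}[Weakly Convex]
    Given $\rho>0$, we call $f$ $\rho$-weakly convex when adding $\frac{\rho}{2}\|\cdot\|^2$ to it yields a convex function.
\end{definition}

\newcommand{\mainresult}{Let $f\colon\bbR^n\to\bbR$ be $\rho$-weakly convex, let $x\in\bbR^n$ and $t\in(0,1/\rho)$, and set $\theta\triangleq1/t-\rho$. Then $\prox{tf}(x)$ is a single point. For every $\delta>0$, the estimate $\xi^\delta$ in \eqref{eq: hj-prox} is well defined and
\begin{equation*}
    \|\xi^\delta-\prox{tf}(x)\|^2\leq 8\ln 2\cdot\frac{n\delta}{\theta}.
\end{equation*}
In particular, $\xi^\delta\to\prox{tf}(x)$ as $\delta\to0^+$.}

\begin{theorem}[Proximal Approximation]\label{thm: main}
    \mainresult
\end{theorem}

\begin{remark}[Hypotheses]
    Theorem 1 of~\cite{ohf} asserts the same uniqueness and the same limit. It also assumes that $f$ is $L$-smooth or $L$-Lipschitz and, for the limit, that $u(x,t)\geq0$. Theorem~\ref{thm: main} uses neither assumption, and so contains that result in full.
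\end{remark}

The midpoint gives the shortest proof, but not the best constant. Moving a small fraction of the way to $\xi^\star$ instead recovers the following bound of Morales, P\'erez-Aros, and Vilches~\cite[Theorem 3.1]{mpv}, which also allows constraints. It plays no part in the proof of Theorem~\ref{thm: main}.

\newcommand{\secondresult}{Let $f\colon\bbR^n\to\bbR\cup\{+\infty\}$ be lower semicontinuous, $\rho$-weakly convex, and finite on some open ball. Take $x$, $t$, and $\theta$ as in Theorem~\ref{thm: main}, and set $e^{-\infty}=0$. Then $\prox{tf}(x)$ is a single point and, for every $\delta>0$,
\begin{equation*}
    \|\xi^\delta-\prox{tf}(x)\|^2\leq\frac{n\delta}{\theta}.
\end{equation*}}

\begin{theorem}[Refined Constant]\label{thm: refined}
    \secondresult
\end{theorem}

\begin{remark}[Error Order]
    The order $\sqrt{n\delta}$ cannot be improved, even for convex Lipschitz $f$. For $f(y)=\sum_i\max(y_i,0)$ and $x=0$, the error is $\sqrt{2nt\delta/\pi}+O(\delta)$ as $\delta\to0^+$~\cite[Example 3.1]{mpv}.
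\end{remark}

\section*{Related Works}

Earlier proofs for weakly convex $f$ follow three main routes. Like ours, each needs the formula \eqref{eq: mean}, a minimizer of $\phi$, and finiteness of the integrals. We compare what they need beyond that.

The first route is Laplace's method, which treats a neighborhood of $\xi^\star$ and its complement separately. The proof in~\cite{ohf} controls the neighborhood with a polynomial upper bound on $\phi$. It controls the complement with a four-step lemma that uses polar coordinates and limits of $L^p$ norms. Tibshirani et al.~\cite{tfho} and Zhang et al.~\cite{zhang} extend the limit to many functions that are not weakly convex, which our theorems do not cover. Our proof has no radius to choose, no tail estimate, and no lower bound on $Z_\delta$.

The second route is integration by parts. For $y$ drawn from $e^{-\phi/\delta}/Z_\delta$, it shows
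\begin{equation}
    \theta\,\bbE\|y-\xi^\star\|^2\leq\bbE\langle\nabla\phi(y),y-\xi^\star\rangle\leq n\delta .
\end{equation}
The resulting error bound is due to Darbon and Langlois~\cite{dl} for convex $f$; see also~\cite{dcf}. Weakly convex $f$ is treated in~\cite{lv,mpv}. The formal calculation is brief. Justifying it for nonsmooth $f$ takes almost-everywhere differentiability, a divergence theorem for nonsmooth fields, and control of boundary terms. The identity \eqref{eq: substitution} replaces all three.

The third route, and the closest to ours, is the radial dominance of Contador, P\'erez-Aros, and Vilches~\cite{cpv}. They also use the growth of $\phi$ along rays from $\xi^\star$, and inequality \eqref{eq: ray} below is their Proposition 3.3. They then pass to polar coordinates, show that a ratio of radial densities is monotone, deduce a stochastic ordering, and integrate tail probabilities. This yields the optimal bound $\sqrt{2\delta/\theta}\,\Gamma(\frac{n+1}{2})/\Gamma(\frac{n}{2})$ on the error, which is smaller than both of ours. For convergence and its order, we show it suffices to compare radius $r$ with radius $r/2$ and integrate once.

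Pairing convexity with a dilation is a familiar device for log-concave measures, and we do not claim it. A folklore instance is $\int e^{-\psi/2}\leq2^n\int e^{-\psi}$ for convex $\psi$ with $\psi(0)=0$; see~\cite{km,fmw} for related estimates. Integrating a midpoint inequality is likewise the basis of concentration proofs through the Pr\'ekopa-Leindler inequality~\cite{maurey,bl}. Here one endpoint is fixed, so a substitution suffices. Convergence also follows from Fradelizi's inequality~\cite{fradelizi} (see~\cite[Corollary 4.6]{fmw}), which here reads $\phi(\xi^\delta)\leq\phi(\xi^\star)+n\delta$. That inequality contains the whole difficulty, and we use none of the results in this section. We have not found the midpoint proof in the literature on HJ-Prox.

\section*{Conclusion}

Convergence of HJ-Prox follows from midpoint convexity, Jensen's inequality, and the scaling of volume. The argument treats smooth and nonsmooth functions alike, and its error bound holds for every $\delta>0$, uniformly in $x$. As in the original theorem, the expectations are exact; the error from using finitely many samples is a separate question.

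\appendix
\section*{Proofs}

Besides Jensen's inequality, we use two textbook facts. A convex function $\bbR^n\to\bbR$ is continuous, and a convex function $\bbR^n\to\bbR\cup\{+\infty\}$ lies above some affine function~\cite[Corollaries 10.1.1 and 12.1.2]{rock}.

\medskip
\noindent{\bf Theorem \ref{thm: main}} (Proximal Approximation).
{\itshape\mainresult}

\begin{proof}
    We check that everything is defined (Step 1), compare $\phi$ at a point and at its midpoint with a minimizer (Step 2), and integrate (Step 3).

    \paragraph{Step 1}
    The function $h\triangleq\phi-\frac{\theta}{2}\|\cdot\|^2$ is convex, since it differs from $f+\frac{\rho}{2}\|\cdot\|^2$ by an affine function. So $\phi$ is continuous and lies above $\frac{\theta}{2}\|\cdot\|^2$ plus an affine function, with $\theta>0$. Hence $\phi$ has a minimizer $\xi^\star$, both integrals in \eqref{eq: mean} converge absolutely, and $Z_\delta>0$.

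    \paragraph{Step 2}
    For every $y\in\bbR^n$,
    \begin{equation}
    \begin{aligned}
        \phi\Big(\frac{y+\xi^\star}{2}\Big)+\frac{\theta}{8}\|y-\xi^\star\|^2
        &\leq\frac{\phi(y)+\phi(\xi^\star)}{2}\\
        &\leq\phi(y).
    \end{aligned}
    \label{eq: midpoint}
    \end{equation}
    The first inequality is midpoint convexity of $h$, rewritten by the parallelogram law. The second holds because $\xi^\star$ minimizes $\phi$. If $y\neq\xi^\star$, the left side exceeds $\phi(\xi^\star)$, so $\xi^\star$ is the only minimizer.

    \paragraph{Step 3}
    The function $y\mapsto\exp(\frac{\theta}{8\delta}\|y-\xi^\star\|^2)$ is convex, and $\xi^\delta$ is the mean of the probability density $e^{-\phi/\delta}/Z_\delta$. Applying Jensen's inequality, then \eqref{eq: midpoint}, then the substitution $z=(y+\xi^\star)/2$ gives
    \begin{subequations}\label{eq: chain}
    \begin{align}
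        e^{\frac{\theta}{8\delta}\|\xi^\delta-\xi^\star\|^2}
        &\leq\frac{1}{Z_\delta}\int e^{\frac{\theta}{8\delta}\|y-\xi^\star\|^2}e^{-\phi(y)/\delta}\dd y\\
        &\leq\frac{1}{Z_\delta}\int e^{-\phi\left(\frac{y+\xi^\star}{2}\right)/\delta}\dd y\\
        &=2^n .
    \end{align}
    \end{subequations}
    Taking logarithms proves the theorem.
\end{proof}

\noindent The second proof changes only the ratio $1/2$.

\medskip
\noindent{\bf Theorem \ref{thm: refined}} (Refined Constant).
{\itshape\secondresult}

\begin{proof}
    We follow the same three steps.

    \paragraph{Step 1}
    The quadratic lower bound on $\phi$ holds as before, so the integrals in \eqref{eq: mean} converge absolutely. With lower semicontinuity, it also gives a minimizer $\xi^\star$. Since $\phi$ is finite on a ball, $\phi(\xi^\star)$ is finite and $Z_\delta>0$.

    \paragraph{Step 2}
    For $\lambda\in(0,1)$, put $y_\lambda\triangleq\lambda y+(1-\lambda)\xi^\star$ and $q(y)\triangleq\frac{\theta}{2}\|y-\xi^\star\|^2$. Suppose $\phi(y)$ is finite. Convexity of $h$ gives
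    \begin{equation}
        \phi(y_\lambda)+\lambda(1-\lambda)q(y)\leq\lambda\phi(y)+(1-\lambda)\phi(\xi^\star).
        \label{eq: strong}
    \end{equation}
    Bound $\phi(y_\lambda)$ below by $\phi(\xi^\star)$, subtract $(1-\lambda)\phi(\xi^\star)$, divide by $\lambda$, and let $\lambda\to0^+$. The result is $\phi(\xi^\star)\leq\phi(y)-q(y)$, so the minimizer is unique. Inserting this bound on the right side of \eqref{eq: strong} yields, for all $\lambda\in(0,1)$,
    \begin{equation}
        \phi(y_\lambda)+(1-\lambda^2)q(y)\leq\phi(y).
        \label{eq: ray}
    \end{equation}
    This also holds, trivially, when $\phi(y)=+\infty$.

    \paragraph{Step 3}
    As in \eqref{eq: chain}, Jensen's inequality, \eqref{eq: ray}, and the substitution $z=y_\lambda$ give
    \begin{equation}
        e^{(1-\lambda^2)q(\xi^\delta)/\delta}
        \leq\frac{1}{Z_\delta}\int e^{-\phi(y_\lambda)/\delta}\dd y
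        =\lambda^{-n}.
    \end{equation}
    Therefore
    \begin{equation}
        \|\xi^\delta-\xi^\star\|^2\leq\frac{n\delta}{\theta}\cdot\frac{-2\ln\lambda}{1-\lambda^2},
    \end{equation}
    and the last factor tends to $1$ as $\lambda\to1^-$.
\end{proof}

\end{document}
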